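# A square root law for the steady-state response of finite-level open quantum systems and its application to coherent quantum filtering and control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ergodic $n$-level open quantum systems whose Hamiltonian and coupling operators depend affinely on a scalar parameter. The steady-state probability of a measurement outcome is then a rational function of the parameter, of degree less than $2n^2$. We prove a converse. Every rational function of degree $k$, whose values on the real line stay in a compact subset of $(0,1)$, is exactly such a response for a system with at most $6\sqrt k+17$ levels. The least number of levels is therefore of order $\sqrt k$ for every such function. The sizes of the operators, the number of fields and the relaxation time are unrestricted. For finite-level plants, it follows that the optimal error of an $n$-level coherent filter in deciding between two distinguishable parameter intervals is $e^{-\Theta(n^2)}$. The same rate holds for robust regulation of a mean output, under an authority condition and a saturation condition on the actuator. In both problems, a classical $n$-state memory cannot do better than $e^{-O(n)}$. We also answer a question of Aaronson and Drucker on coin-flipping quantum automata.

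## I. INTRODUCTION

The design of coherent (measurement-free) quantum filters and controllers rests on the way in which steady-state averages respond to changes in the Hamiltonian and the system-field coupling. For systems governed by Hudson-Parthasarathy quantum stochastic differential equations (QSDEs) [3], Vladimirov [1] expressed the first derivative of this response through a transverse Hamiltonian, and used it to obtain optimality conditions [1], [2]. This leaves open the corresponding synthesis problem: which functions occur as the entire response, and how large must a system be in order to produce a given one?

For classical Markov chains, the size and structure of the chain limit its sensitivity [4], [5] and its ability to test hypotheses [6]. Quantum systems obey response-fluctuation inequalities (see, for example, [8]), but their dimension does not limit the local sensitivity. Indeed, Aaronson and Drucker [7] showed that a single qubit can detect an arbitrarily small change in the bias of a coin. The known restriction is algebraic. By Cramer's rule, the response of an $n$-level system is a rational function of degree $O(n^2)$; see [7, Lemma 12] and, for exact formulas in continuous time, [9]. It was asked in [7, Section 6, Problem 3] whether every rational acceptance probability of degree $k$ can be produced with $k$, or at least polynomially many, states.

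The present paper shows that $O(\sqrt k)$ levels suffice for every rational function of degree $k$ which takes values in a compact subset of $(0,1)$ on the real line. Thus, up to a constant factor in the dimension, complete positivity imposes no restriction on such responses. The number of levels does not depend on how close the poles are to the real axis or the values are to 0 and 1. By comparison, a Markov chain whose rates are quadratic in the parameter needs more than $k/2$ states.

The proof uses a birth-death chain of length $O(\sqrt k)$. Each of its transition amplitudes is a rational function of degree $O(\sqrt k)$, generated by virtual excitation of a block of auxiliary levels. All the transitions share this block and are kept apart by their frequencies, so that the dimensions add while the degrees multiply. This gives an approximate realisation. We then confine its unwanted poles to two small discs, match the other poles by a fixed point argument, and cancel the remainder with a nearly depolarising system.

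Virtual transitions are a standard tool of quantum optics [12]. Birth-death chains with slowly escaping end states go back to [6], and reading a mean value through weak rotations is an idea of [7]. Quantum signal processing [10] also realises large classes of functions, but uses an externally timed sequence of operations whose length is proportional to the degree. Our systems are time invariant. A quadratic gain in dimension is known for quantum clocks [11], and other advantages of coherent over measurement-based feedback are described in [13], [14].

The paper is organised as follows. Section II collects notation. Section III describes the systems and bounds the degree of their response. Section IV states the realisation theorem, which is proved in Sections V and VI. Sections VII and VIII apply it to coherent filtering and regulation for finite-level plants. Section IX treats quantum automata, and Section X concludes.

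## II. PRINCIPAL NOTATION

All system spaces are finite-dimensional. We write $i:=\sqrt{-1}$, $(\cdot)^\dagger$ for the adjoint, $\mathrm{ad}_K:=[K,\cdot]$, and $\langle X,Y\rangle:=\mathrm{Tr}(X^\dagger Y)$. The symbols $\succcurlyeq$ and $\succ$ refer to the ordering of Hermitian matrices. A channel is a completely positive trace-preserving map.

The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. A real rational function $f$ is called *interior* if
$$0<\inf_{\mathbb R}f\leqslant\sup_{\mathbb R}f<1 .$$
If only $0\leqslant f\leqslant1$ on $\mathbb R$, then $f$ is the uniform limit, as $t\to0+$, of the interior functions $(1-t)f+t/2$ of the same degree.

For a complex polynomial $p$, we denote by $|p|^2$ the real polynomial equal to $|p(\epsilon)|^2$ for real $\epsilon$. Polynomials of bounded degree are compared coefficientwise. For $0<\delta<1$, the union of the open discs of radius $\delta$ centred at $\pm i$ is denoted by $\mathbb D_\delta$.

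## III. FINITE-LEVEL QUANTUM STOCHASTIC SYSTEMS BEING CONSIDERED

Let an $n$-level system interact with an even number $m$ of quantum Wiener processes in the vacuum state. They form a vector $W$ with Ito matrix $I_m+iJ$, where $J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}\otimes I_{m/2}$. The energy operators are a Hamiltonian $H$ and a vector $L$ of Hermitian coupling operators. A system operator $\xi$ evolves by the QSDE
$$\mathrm d\xi=\mathcal G(\xi)\,\mathrm dt-i[\xi,L^{\mathrm T}]\,\mathrm dW .$$
In terms of the jump operators $c_j:=L_j+iL_{j+m/2}$, the dual of the generator $\mathcal G$ is
$$\mathcal L(\rho)=-i(A\rho-\rho A^\dagger)+\sum_jc_j\rho c_j^\dagger,\qquad A:=H-\frac i2\sum_jc_j^\dagger c_j. \tag{1}$$
Since $m$ is unrestricted, any finite family of jump operators is allowed. In particular, $\mathcal C-\mathrm{id}$ has the form (1) for any channel $\mathcal C$. An example is the *reset* to a state $\sigma$,
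$$\mathcal T_\sigma(\rho):=\sigma\,\mathrm{Tr}\rho-\rho .$$
We omit the subscript when $\sigma$ is maximally mixed.

The system is called *ergodic* if $\dim\ker\mathcal L=1$. Its invariant state is then unique and attracts all initial states [15].

As in [1], we perturb the energy operators in Hermitian directions:
$$H\mapsto H+\epsilon K,\qquad L\mapsto L+\epsilon M,\qquad\epsilon\in\mathbb R. \tag{2}$$
Let $\mathcal L_\epsilon$ be the resulting generator, and let $Z$ be a fixed observable with $0\preccurlyeq Z\preccurlyeq I$. Whenever the system is ergodic, with invariant state $\rho_\epsilon$, its *response* is
$$\mathcal Z(\epsilon):=\lim_{t\to+\infty}\mathbf EZ(t)=\mathrm{Tr}(\rho_\epsilon Z).$$
The perturbation formula of [1] concerns $\mathcal Z'(0)$. The following bound is the continuous-time version of [7, Lemma 12].

**Theorem 1.** *If the system (2) is ergodic for one value of $\epsilon$, then it is ergodic for all but finitely many values. Its response is a rational function with values in $[0,1]$ on $\mathbb R$, of degree at most $2(n^2-1)$. If $M=0$, the degree is at most $\operatorname{rank}\mathrm{ad}_K\leqslant n^2-n$.*

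*Proof.* For a state $\sigma$, put
$$D(\epsilon):=\det(\sigma\,\mathrm{Tr}-\mathcal L_\epsilon). \tag{3}$$
Since $\mathrm{Tr}\circ\mathcal L_\epsilon=0$, this is the determinant of $-\mathcal L_\epsilon$ on traceless Hermitian matrices. It is a real polynomial of degree at most $2(n^2-1)$, and at most $\operatorname{rank}\mathrm{ad}_K$ if $M=0$.

An invariant state always exists, so ergodicity is equivalent to $D(\epsilon)\ne0$. In that case $\rho_\epsilon=(\sigma\,\mathrm{Tr}-\mathcal L_\epsilon)^{-1}\sigma$, and Cramer's rule gives $\mathcal Z=N/D$ for a polynomial $N$. Since $\mathcal Z$ is bounded, $\deg N\leqslant\deg D$. ∎

The same argument gives the bound $2(n-1)$ for an $n$-state Markov chain whose rates are polynomials of degree at most two.

## IV. REALISATION OF RATIONAL RESPONSES

**Theorem 2.** *Let $f$ be an interior rational function of degree $k$. Then there is a system (2) with $M=0$ and*
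$$n\leqslant6\sqrt k+17$$
*levels, together with an observable $0\preccurlyeq Z\preccurlyeq I$, such that the system is ergodic and $\mathcal Z(\epsilon)=f(\epsilon)$ for all $\epsilon\in\mathbb R$. Its generator is the sum of a generator of the form (1) and a reset $\nu\mathcal T_\sigma$, where $\nu>0$ and $\sigma\succ0$ do not depend on $\epsilon$.*

By Theorem 1, every realisation of $f$ has more than $\sqrt{k/2}$ levels, even if $M\neq0$ is allowed. The order $\sqrt k$ is therefore optimal for each individual $f$.

**Example 1.** Let $T$ be a real polynomial of degree at most $j$, where $j\geqslant1$ and $|T(0)|<\frac12$. For large $C$, the function $\frac12+T(\epsilon)/(1+C\epsilon^{2j})$ is interior and agrees with $\frac12+T$ to order $j$ at the origin. Hence $\mathcal Z(0)\in(0,1)$ and the first $j$ variations of the cost can be prescribed arbitrarily with at most $6\sqrt{2j}+17$ levels. In particular, deciding whether a stationary point of an $n$-level system is a minimum along (2) can require variations of order proportional to $n^2$. Variations of order up to $2(n^2-1)$ always suffice, by Theorem 1. ▲

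## V. A FREQUENCY MULTIPLEXED BIRTH-DEATH CHAIN

We first construct an approximate realisation and locate all its poles.

**Lemma 1.** *Let $r\geqslant1$, let $s\geqslant2$ be even, let $0<\delta<1$, and put*
$$n_1:=3r+s+1,\qquad d:=2s(3r+1)+s(s-1)<n_1^2 .$$
*There is a real monic polynomial $R_0$ of degree $d-2rs$, with zeros in $\mathbb D_\delta$, which has the following property.*

*Let $p_1^\pm,\ldots,p_r^\pm$ be complex polynomials of degree $s$ without real zeros, depending continuously on a point $x$ of a compact set, and put $P_\pm:=\prod_j|p_j^\pm|^2$. Then there are $n_1$-level systems with $M=0$, depending continuously on $x$, and a number $\nu\in(0,\frac12]$, such that after adding the reset $\nu\mathcal T$ their response is $N_x/D_x$. Here $N_x,D_x$ are real polynomials of degree at most $d$, continuous in $x$, and the pair $(N_x,D_x)$ can be made arbitrarily close to*
$$\big(P_+R_0,\ (P_++P_-)R_0\big) \tag{4}$$
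*uniformly in $x$.*

*Proof.* **Step 1: the system.** The space is the orthogonal sum of three parts:

- the *registers* $|j\rangle$, $j=0,\ldots,r$;
- the *gates* $|\alpha\rangle$, $\alpha=1,\ldots,2r$, one for each directed edge $o(\alpha)\to t(\alpha)$ between consecutive registers;
- a *bus* $\mathbb C^s$, with orthogonal projection $\Pi$.

Put $p_\alpha:=p_j^+$ for the edge $j-1\to j$, and $p_\alpha:=p_j^-$ for the edge $j\to j-1$. Given $\eta>0$, let $\eta_\alpha:=\eta$ for the two edges which leave $0$ and $r$, and $\eta_\alpha:=1$ otherwise.

Choose $1<\omega_1<\ldots<\omega_{s/2}$ and define
$$B(\epsilon):=\bigoplus_{l=1}^{s/2}l\begin{bmatrix}\epsilon&\omega_l\\\omega_l&-\epsilon\end{bmatrix},\qquad b:=\bigoplus_{l=1}^{s/2}\begin{bmatrix}1\\0\end{bmatrix},\qquad q(\epsilon):=\prod_l(\epsilon^2+\omega_l^2).$$
The entries of $B^{-1}b$ are nonzero multiples of $\epsilon/(\epsilon^2+\omega_l^2)$ and $1/(\epsilon^2+\omega_l^2)$. By partial fractions, there are $d_\alpha\in\mathbb C$ and $a_\alpha\in\mathbb C^s$, continuous in $x$, such that
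$$d_\alpha-a_\alpha^\dagger B(\epsilon)^{-1}b=\sqrt{\alpha\eta_\alpha/2}\;\frac{p_\alpha(\epsilon)}{q(\epsilon)}. \tag{5}$$

For $0<h<1/r$ and $\kappa>0$, take the Hamiltonian
$$H+\epsilon K:=\sum_jjh\,|j\rangle\langle j|+\sum_\alpha o(\alpha)h\,|\alpha\rangle\langle\alpha|+B(\epsilon)+V+V^\dagger,$$
$$V:=\kappa\sum_j|b\rangle\langle j|+\kappa\sum_\alpha|\alpha\rangle\langle a_\alpha|+\kappa^2\sum_\alpha d_\alpha|\alpha\rangle\langle o(\alpha)| .$$
The jump operators are $\sqrt{2\alpha}\,h\,|t(\alpha)\rangle\langle\alpha|$ for each gate, and $\kappa|0\rangle\langle e|$ for each vector $e$ of an orthonormal basis of the bus. The observable is $Z:=|r\rangle\langle r|$.

The operator $K$ vanishes on the registers and gates, and has the simple eigenvalues $\pm1,\ldots,\pm s/2$ on the bus. Hence $\operatorname{rank}\mathrm{ad}_K=d$, and the polynomials $N,D$ from the proof of Theorem 1 have degree at most $d$. They are continuous in $x$. We compute their limits as $\kappa\to0$, then $h\to0$, then $\eta\to0$. All estimates below are uniform in $x$ and in $\epsilon\in[-1,1]$.

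Every jump ends in a register, so (1) takes the form
$$\mathcal L_\epsilon(\rho)=-\mathcal S(\rho)+\sum_j\varphi_j(\rho)|j\rangle\langle j|,\qquad\mathcal S(\rho):=i(A\rho-\rho A^\dagger), \tag{6}$$
where
$$\varphi_j(\rho):=\sum_{\alpha:\,t(\alpha)=j}2\alpha h^2\langle\alpha|\rho|\alpha\rangle+\delta_{j0}\,\kappa^2\,\mathrm{Tr}(\Pi\rho).$$
These functionals are positive, and $\sum_j\varphi_j=\mathrm{Tr}\circ\mathcal S$.

**Step 2: the eigenvectors of $A$.** At $\kappa=0$ the matrix $A$ is normal, with the distinct eigenvalues
$$jh,\qquad o(\alpha)h-i\alpha h^2,\qquad\pm l\sqrt{\epsilon^2+\omega_l^2}.$$
For small $\kappa$, its eigenvalues $\lambda_a$ and suitably chosen unit eigenvectors $v_a$ are therefore within $O(\kappa)$ of the unperturbed ones. The matrices $v_av_{a'}^\dagger$ form an eigenbasis of $\mathcal S$, with eigenvalues $i(\lambda_a-\overline{\lambda_{a'}})$. For $a\ne a'$, these stay away from zero as $\kappa\to0$. For $a=a'$, they equal
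$$\Gamma_a:=-2\,\mathrm{Im}\lambda_a=\sum_j\varphi_j(v_av_a^\dagger). \tag{7}$$

For a register $j$, the bus and gate components of the equation $Av_j=\lambda_jv_j$ give, in turn,
$$\Pi v_j=\kappa(jh-B)^{-1}b+O(\kappa^2),\qquad\langle\alpha|v_j\rangle=\frac{\kappa^2g_{\alpha j}}{(j-o(\alpha))h+i\alpha h^2}+O(\kappa^3),$$
where $g_{\alpha j}:=d_\alpha\delta_{j,o(\alpha)}+a_\alpha^\dagger(jh-B)^{-1}b$. Consequently,
$$\kappa^{-4}\varphi_{j'}(v_jv_j^\dagger)\to w_{jj'}:=\sum_{\alpha:\,t(\alpha)=j'}\frac{2\alpha|g_{\alpha j}|^2}{(j-o(\alpha))^2+\alpha^2h^2}+\delta_{j'0}\|(jh-B)^{-1}b\|^2, \tag{8}$$
and $\kappa^{-4}\Gamma_j\to w_j:=\sum_{j'}w_{jj'}>0$.

For a gate, $\Gamma_\alpha\to2\alpha h^2$. If $v_a$ comes from a unit eigenvector $u$ of $B$ with eigenvalue $\beta$, the gate components of the eigenvalue equation and (7) give
$$\kappa^{-2}\Gamma_a\to1+\sum_\alpha\frac{2\alpha h^2|a_\alpha^\dagger u|^2}{|\beta-o(\alpha)h+i\alpha h^2|^2}=1+O(h^2). \tag{9}$$
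In particular, for small $\kappa$ all $\Gamma_a$ are positive and all $\kappa^4/\Gamma_a$ are bounded.

**Step 3: reduction to a Markov chain.** Define
$$X_j:=\mathcal S^{-1}(|j\rangle\langle j|)=\int_0^\infty e^{-itA}|j\rangle\langle j|e^{itA^\dagger}\mathrm dt,$$
$$\tau_j:=\mathrm{Tr}X_j,\qquad\Lambda_{jj'}:=\frac{\varphi_{j'}(X_j)-\delta_{jj'}}{\tau_j}.$$
Then $\Lambda$ is the generator of a Markov chain on the registers. If $\pi$ is a stationary distribution of this chain, (6) shows that $\sum_j\pi_jX_j/\tau_j$ is an invariant state of the system.

Expand $|j\rangle=\sum_az_{ja}v_a$, where $z_{ja}\to\delta_{ja}$. Then
$$X_j=\sum_{a,a'}\frac{z_{ja}\overline{z_{ja'}}}{i(\lambda_a-\overline{\lambda_{a'}})}\,v_av_{a'}^\dagger .$$
The terms with $a\neq a'$ tend to zero. Also, $0\leqslant\varphi_{j'}(v_av_a^\dagger)/\Gamma_a\leqslant1$ by (7), and $\kappa^4/\Gamma_a$ is bounded. So only the term $a=a'=j$ contributes to the limits
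$$\varphi_{j'}(X_j)\to w_{jj'}/w_j,\qquad\kappa^4X_j\to|j\rangle\langle j|/w_j .$$
Hence $\Gamma_j\tau_j\to1$ and $X_j/\tau_j\to|j\rangle\langle j|$, and $\kappa^{-4}\Lambda$ tends to the generator with the off-diagonal rates (8).

Now let $h\to0$. The terms of (8) with $o(\alpha)=j$ are of order $h^{-2}$, while all the others remain bounded. This is the frequency selection which allows the bus to be shared. By (5), the rates $h^2w_{jj'}$ tend to those of an irreducible birth-death chain, with rate $\eta_\alpha|p_\alpha|^2/q^2$ on the edge $\alpha$.

The stationary probabilities of that chain are proportional to the weights of its rooted spanning trees. The tree rooted at $r$ has weight $\eta P_+/q^{2r}$, the tree rooted at $0$ has weight $\eta P_-/q^{2r}$, and the others have weights $O(\eta^2)$. In the iterated limit, therefore,
$$\mathcal Z\to\frac{P_+}{P_++P_-}. \tag{10}$$
The ergodicity needed here follows from the next step.

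**Step 4: the denominator.** Take $\sigma=|0\rangle\langle0|$ in (3). By (6) and the matrix determinant lemma,
$$D=\prod_{a,a'}i(\lambda_a-\overline{\lambda_{a'}})\cdot\prod_j\tau_j\cdot\det(\mathbf 1e_0^{\mathrm T}-\Lambda),$$
where $\mathbf 1$ is the vector of ones and $e_0$ is the basis vector of register $0$. By the matrix-tree theorem, the last factor is the sum of the weights of all rooted spanning trees of $\Lambda$. After rescaling, it tends to $(P_++P_-)/q^{2r}$.

The other factors behave as follows.

- For each register, $\Gamma_j\tau_j\to1$.
- For each bus eigenvector, $\kappa^{-2}\Gamma_a\to1$ in the iterated limit, by (9).
- The remaining pairs $(a,a')$ which involve only registers and gates tend, as $\kappa\to0$, to nonzero constants depending only on $h$.
- The pairs which combine a given register or gate with the bus contribute $(\det B)^2$ in the iterated limit. This is a constant multiple of $q^2$.
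- The pairs of distinct bus eigenvectors contribute the discriminant
$$\Delta(\epsilon)=\prod_l4l^2(\epsilon^2+\omega_l^2)\prod_{l<l'}\big(l^2(\epsilon^2+\omega_l^2)-l'^2(\epsilon^2+\omega_{l'}^2)\big)^4,$$
which has degree $s(s-1)$.

Let $R_0$ be the monic multiple of $q^{4r+2}\Delta$. Its degree is $d-2rs$. Its zeros lie in $\mathbb D_\delta$ if all the $\omega_l$ are chosen sufficiently close to 1.

We have shown that $D$, multiplied by a constant independent of $\epsilon$ and $x$, converges to $(P_++P_-)R_0$ on $[-1,1]$. This limit is positive, which gives ergodicity on the interval. By (10), the same multiple of $N$ converges to $P_+R_0$. The degrees are bounded, so the convergence is coefficientwise. Finally, $N$ and $D$ depend continuously on the generator, and a sufficiently small reset $\nu\mathcal T$ preserves the approximation (4). ∎

The limiting denominator in (4) has the full degree $d$. Hence no zeros of $D_x$ escape to infinity, and all the poles of the response are accounted for.

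## VI. EXACT REALISATION

The error of the above construction will be cancelled by a second system.

**Lemma 2.** *For every $n_2\geqslant1$ and all sufficiently small $\delta>0$, the following holds. Let $R$ be a real monic polynomial of degree at most $2n_2^2$, with zeros in $\mathbb D_\delta$. If a pair $(S,\widetilde R)$ of real polynomials of degree at most $\deg R$ is sufficiently close to $(0,R)$, then for every $\nu\in(0,\frac12]$ there is a $2n_2$-level system with $M=0$ whose response, after adding the reset $\nu\mathcal T$, equals $\frac12+S/\widetilde R$.*

*Proof.* Partition matrices into four blocks of order $n_2$, and let $K:=I\oplus0$. Let $\zeta_1,\ldots,\zeta_\ell$ be the zeros of $\widetilde R$ in the upper half-plane, counted with multiplicity. Then $\ell\leqslant n_2^2$, and $\mu_j:=1+i\zeta_j$ satisfy $|\mu_j|<\delta$.

Take orthonormal matrices $E_1,\ldots,E_\ell\in\mathbb C^{n_2\times n_2}$ and put $E_{\ell+1}:=0$. Define $\mathcal A(E_j):=\mu_jE_j+\delta E_{j+1}$, with $\mathcal A=0$ on the orthogonal complement. Let $\mathcal E$ be the Hermiticity-preserving linear map whose values have zero diagonal blocks and
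$$\mathcal E(\rho)_{12}=\mathcal A(\rho_{12})+\delta E_1\mathrm{Tr}\rho .$$
The map $\rho\mapsto I\,\mathrm{Tr}\rho/(2n_2)$ has a positive definite Choi matrix, and $\mathcal E=O(\delta)$. Therefore, if $\delta$ is below a threshold depending only on $n_2$, the map
$$\mathcal C(\rho):=\frac{\mathrm{Tr}\rho}{2n_2}I+\frac{\mathcal E(\rho)}{1-\nu}$$
is a channel.

Take the generator $(1-\nu)(\mathcal C-\mathrm{id})-i\epsilon\,\mathrm{ad}_K$. After adding $\nu\mathcal T$, it becomes $\mathcal T+\mathcal E-i\epsilon\,\mathrm{ad}_K$. The invariant state satisfies $(1+i\epsilon-\mathcal A)\rho_{12}=\delta E_1$, whence
$$\langle E_j,\rho_{12}\rangle=\prod_{j'=1}^j\frac{\delta}{i(\epsilon-\zeta_{j'})},\qquad j=1,\ldots,\ell .$$
These functions form a basis of the strictly proper rational functions with denominator $\prod_j(\epsilon-\zeta_j)$. By partial fractions, there are $c_0\in\mathbb R$ and $C\in\mathbb C^{n_2\times n_2}$ such that
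$$S/\widetilde R=c_0+2\,\mathrm{Re}\langle C,\rho_{12}\rangle\quad\text{on }\mathbb R .$$

Both $c_0$ and $C$ tend to zero as $(S,\widetilde R)\to(0,R)$. Indeed, the upper and lower zeros of $\widetilde R$ stay apart, and the change to the above basis is triangular, with bounded entries and a fixed nonzero diagonal. Thus
$$Z:=\Big(\frac12+c_0\Big)I+\begin{bmatrix}0&C\\C^\dagger&0\end{bmatrix}$$
satisfies $0\preccurlyeq Z\preccurlyeq I$ and gives the required response. ∎

*Proof of Theorem 2.* A constant is realised with one level, so let $k>0$. Since $f$ is bounded on $\mathbb R$, its denominator has degree $k$ and no real zeros, and $k$ is even. After rescaling $\epsilon$, we may assume that $\pm i$ are not poles of $f$.

Put $r:=\lceil\sqrt{k/6}\rceil$, and let $s$ be the least even integer with $s\geqslant\sqrt{3k/2}$. Then $2rs\geqslant k$ and $n_1\leqslant\sqrt{6k}+6$. With $n_2:=\lceil n_1/\sqrt2\rceil$, we have $d<2n_2^2$ and
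$$n:=n_1+2n_2\leqslant(1+\sqrt2)(\sqrt{6k}+6)+2\leqslant6\sqrt k+17 .$$

**Step 1: a family of targets.** Choose a small $t>0$ such that $f_1:=(f-t/2)/(1-t)$ is interior and neither $t/2$ nor $1-t/2$ is a critical value of $f$ on the Riemann sphere. Write
$$f_1=c+F_0/G_0,$$
where $0<c<1$, the polynomial $G_0$ is monic of degree $k$, and $\deg F_0<k$.

Regard the real pairs $x=(F,G)$ of this form as points of $\mathbb R^{2k}$. Let $\mathbb B$ be a small closed ball centred at $x_0:=(F_0,G_0)$. For $x\in\mathbb B$, the polynomials $cG+F$ and $(1-c)G-F$ are positive on $\mathbb R$ and have simple zeros, which depend continuously on $x$. Put
$$P_+:=(cG+F)(\epsilon^2+1)^{rs-k/2},\qquad P_-:=((1-c)G-F)(\epsilon^2+1)^{rs-k/2}.$$
Each has $rs$ zeros in the upper half-plane. Dividing them into $r$ groups of size $s$, we obtain continuous factorisations $P_\pm=\prod_j|p_j^\pm|^2$ as required in Lemma 1.

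Take $\mathbb B$ and $\delta$ so small that Lemma 2 applies and no $G$ from $\mathbb B$ has a zero in the closure of $\mathbb D_\delta$. Put $R:=R_0(\epsilon^2+1)^{rs-k/2}$. Lemma 1 provides responses $N_x/D_x$ with $(N_x,D_x)$ uniformly close to $((cG+F)R,\,GR)$.

**Step 2: matching the poles.** The zeros of $G$ and $R$ are separated, and $\deg(GR)=d$. Hence, if the approximation is accurate enough, $D_x=\widetilde G\widetilde R$, where $\widetilde G$ is monic of degree $k$ and close to $G$, and $\widetilde R$ is close to $R$. Partial fractions give
$$\frac{N_x}{D_x}=\frac{\widetilde F}{\widetilde G}+\frac{\widetilde S}{\widetilde R},\qquad\deg\widetilde F<k,\quad\deg\widetilde S\leqslant\deg R,$$
with $(\widetilde F,\widetilde S)$ close to $(F,cR)$. All these polynomials are real and continuous in $x$, and the errors are uniform over $\mathbb B$.

Put $\widetilde x(x):=(\widetilde F,\widetilde G)$. Once $|\widetilde x(x)-x|$ is uniformly smaller than the radius of $\mathbb B$, the continuous map $x\mapsto x_0+x-\widetilde x(x)$ sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, at which $\widetilde x(x)=x_0$. The corresponding response is $\mathcal Z_1=F_0/G_0+\widetilde S/\widetilde R$, and so
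$$f=(1-t)\mathcal Z_1+t\mathcal Z_2,\qquad\mathcal Z_2:=\frac12+\frac{1-t}t\cdot\frac{c\widetilde R-\widetilde S}{\widetilde R}. \tag{11}$$
Both $t$ and $R$ were fixed before the accuracy was chosen. We can therefore ensure that Lemma 2 realises $\mathcal Z_2$, with the same $\nu$ as in Lemma 1.

**Step 3: combining the systems.** On $\mathbb C^{n_1}\oplus\mathbb C^{2n_2}$, take the direct sums of the two Hamiltonians and of the two observables. Extend the jump operators of each system, without its reset, by zero. Add the common reset $\nu\mathcal T_\sigma$ with
$$\sigma:=\frac{1-t}{n_1}I\oplus\frac t{2n_2}I .$$
If $\rho_1,\rho_2$ are the invariant states of the two systems with their own resets, then $(1-t)\rho_1\oplus t\rho_2$ is invariant for the combined system. The reset makes the trace norm of any traceless Hermitian matrix decay at least as $e^{-\nu\tau}$ in time $\tau$, so the system is ergodic for every real $\epsilon$. By (11), its response is $f$. ∎

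## VII. COHERENT QUANTUM FILTERING WITH FINITE MEMORY

Consider a plant with $n_p$ levels whose energy operators $H,L$ depend affinely on an unknown parameter $\theta\in\mathbb R$. As in [1], the plant is cascaded with a filter, which has a Hamiltonian $\Gamma$, operators $\Phi$ of coupling to the plant output, and operators $\Psi$ of coupling to its own vacuum fields. None of these depends on $\theta$. The cascade has the energy operators [16]
$$\mathbf H=H+\Gamma+\Phi^{\mathrm T}JL,\qquad\mathbf L=\begin{bmatrix}L+\Phi\\\Psi\end{bmatrix}. \tag{12}$$
The plant dynamics are unaffected by the filter. On a filter operator $\xi$, the generator of the cascade equals that of the isolated filter plus $2i[\Phi^{\mathrm T}JL,\xi]$.

For comparison, a device with *classical $n$-state memory* will mean any scheme in which the joint state of the plant and memory consists of $n$ positive blocks of order $n_p$, and evolves by a Markovian master equation with coefficients of degree at most two in $\theta$. This includes photodetection with memory-dependent local oscillators. By the proof of Theorem 1, the steady-state averages have degree at most
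$$2n_p^2n^2\quad(n\text{ quantum levels}),\qquad2n_p^2n\quad(n\text{ classical states}). \tag{13}$$

We need two auxiliary facts. The first is an averaging principle.

**Lemma 3.** *Let a finite-level system depend continuously on $\theta$ in a compact set and be ergodic there. Let $y(\theta)$ be the steady-state mean of an observable $Y$, also continuous in $\theta$. Take a realisation of an interior function $f$ from Theorem 2, with perturbation $K$ and observable $Z$, and multiply its generator at $\epsilon=0$ by $\gamma>0$. Attach it to the first system in one of two ways:*

*(a) through the interaction Hamiltonian $\gamma Y\otimes K$;*

*(b) if $Y=L_1$, through the cascade (12), with $\Phi_{1+m/2}=-\gamma K/2$ and the other entries of $\Phi$ equal to zero.*

*Then the composite system is ergodic for all $\theta$ when $\gamma$ is small, and the steady-state mean of $Z$ tends to $f(y(\theta))$ uniformly as $\gamma\to0$.*

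*Proof.* In both cases, the composite generator tends to that of the first system as $\gamma\to0$. On an operator $\xi$ of the attached system, it acts as
$$\gamma\big(\mathcal G_0(\xi)+iY\otimes[K,\xi]\big)+O(\gamma^2), \tag{14}$$
where $\mathcal G_0$ is the generator of the realisation at $\epsilon=0$.

Consider any sequence along which $\gamma\to0$, $\theta$ converges, and unit-norm elements of the kernel of the dual composite generator converge. Their limit has the form $\varpi\otimes\rho$, where $\varpi$ is the invariant state of the first system. Pair the kernel elements with (14), divide by $\gamma$ and pass to the limit. This gives $\mathcal L_{y(\theta)}(\rho)=0$, so $\rho$ is a nonzero multiple of $\rho_{y(\theta)}$.

The limit is therefore not traceless. By compactness, the kernel contains no nonzero traceless matrix for small $\gamma$, which proves ergodicity. Applied to the invariant states, the same argument gives the uniform convergence. ∎

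The second fact is an elementary form of the lower bound in Zolotarev's problem [17].

**Lemma 4.** *For nondegenerate compact intervals $I_0,I_1$, there is a constant $C$ such that every rational function $g$ of degree at most $k$ satisfies $\sup_{I_0}|g|\geqslant e^{-Ck}\inf_{I_1}|g|$.*

*Proof.* The average of $\ln|\theta-z|$ over $\theta\in I_1$, minus its average over $I_0$, is continuous in $z\in\mathbb C$ and vanishes at infinity. Let $C/2$ bound its modulus. For $g\not\equiv0$, summation over the zeros and poles shows that the averages of $\ln|g|$ over the two intervals differ by at most $Ck$. ∎

Suppose the filter has to decide whether $\theta$ belongs to $I_0$ or to $I_1$, two disjoint nondegenerate compact intervals. It does so through a filter observable $0\preccurlyeq Z\preccurlyeq I$, whose steady-state mean $\mathcal Z(\theta)$ is the probability of choosing $I_1$. Its worst-case error is
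$$\max\Big(\max_{I_0}\mathcal Z,\ \max_{I_1}(1-\mathcal Z)\Big).$$
Let $e_n$ be the infimum of this error over filters with at most $n$ levels for which the cascade is ergodic on $I_0\cup I_1$. Define $e_n^{\mathrm{cl}}$ in the same way for classical memory.

**Theorem 3.** *Suppose $e_{n_0}<\frac12$ for some $n_0$. This holds, in particular, if the plant is ergodic on $I_0\cup I_1$ and the steady-state mean of $L_1$ has disjoint ranges on the two intervals. Then there are $c,C>0$ such that, for all large $n$,*
$$e^{-Cn^2}\leqslant e_n\leqslant e^{-cn^2},\qquad e_n^{\mathrm{cl}}\geqslant e^{-Cn}.$$

*Proof.* If the ranges of the mean of $L_1$ are separated by a point $y_0$, apply Lemma 3(b) to
$$f(y)=\frac12\pm\frac{y-y_0}{2(1+(y-y_0)^2)}$$
with the appropriate sign. This gives a filter with error less than $\frac12$.

Now fix any $n_0$-level filter with error $\beta<\frac12$. For even $k$, the function
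$$f(y):=\frac{y^k}{y^k+(1-y)^k}$$
takes values in $[0,1]$ on $\mathbb R$. It is within $(\beta/(1-\beta))^k$ of 0 on $[0,\beta]$, and within the same distance of 1 on $[1-\beta,1]$. Approximate it by interior functions of the same degree, and apply Lemma 3(a) to the cascade, with the decision observable of the first filter as $Y$. The enlarged filters have at most $n_0(6\sqrt k+17)$ levels, and the infimum of their errors is at most $(\beta/(1-\beta))^k$. Taking $k$ of order $n^2$ proves the upper bound.

For a device with error $\beta<\frac12$, the function $\mathcal Z/(1-\mathcal Z)$ is at most $\beta/(1-\beta)$ on $I_0$ and at least $(1-\beta)/\beta$ on $I_1$. Both lower bounds now follow from Lemma 4 and (13). ∎

## VIII. ROBUST COHERENT QUANTUM REGULATION PROBLEM

We now close the loop by adding a term $H_a\otimes u$ to the Hamiltonian (12). Here $H_a$ is a fixed plant observable, and $u$ is a controller observable with $\|u\|\leqslant1$, which is diagonal in the case of classical memory. The aim is to hold the mean of $L_1$, and hence the mean drift of an output quadrature, at a set point $y_*$ for all $\theta$ in a nondegenerate compact interval $I_0$. We assume that $L_1$ does not depend on $\theta$, put $Y:=L_1-y_*I$, and impose two conditions.

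**(A) Authority.** For $\theta\in I_0$ and the constant inputs $u=\pm1$, the plant is ergodic, and the steady-state means $y_\pm(\theta)$ of $Y$ satisfy $y_-<0<y_+$.

**(S) Saturation.** There are a nondegenerate compact interval $I_1$ and $c_1>0$ such that $|\mathbf EY|\geqslant c_1$ in every invariant state of the closed loop, for all $\theta\in I_1$ and all controllers of either kind.

Let $\varrho_n$ be the infimum of $\max_{\theta\in I_0}|\lim_{t\to+\infty}\mathbf EY(t)|$ over controllers with at most $n$ levels for which the closed loop is ergodic on $I_0$. Let $\varrho_n^{\mathrm{cl}}$ be its counterpart for classical memory. This criterion concerns the mean of the output and does not penalise its fluctuations.

**Theorem 4.** *Under (A) and (S), there are $c,C>0$ such that, for all large $n$,*
$$e^{-Cn^2}\leqslant\varrho_n\leqslant e^{-cn^2},\qquad\varrho_n^{\mathrm{cl}}\geqslant e^{-Cn}.$$

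*Proof.* The lower bounds follow from (S), Lemma 4 and the degree bounds (13), which also hold for the closed loop.

By (A) and compactness, $|y_\pm|\in[a,b]$ on $I_0$ for some $0<a<b$. Let $T_\ell$ be the Taylor polynomial of degree $\ell$ for $z^{1/4}$ at the midpoint of $[a^2,b^2]$. It converges geometrically on this interval. Start from the function
$$\frac{\eta T_\ell(y^2)^2}{1+\eta T_\ell(y^2)^2}$$
with a sufficiently small $\eta>0$, and approximate it by an interior function. This gives an interior $f$ of degree at most $4\ell$ with
$$f(y)=\eta|y|\big(1+O(e^{-c'\ell})\big),\qquad a\leqslant|y|\leqslant b,$$
where $c'>0$ and the implied constant depend only on $a,b$.

Attach a realisation of $f(\cdot-y_*)$ as in Lemma 3(b). For small $\gamma$ and $u=\pm1$, the cascade is ergodic on $I_0$, and its invariant states $\rho_\pm$ satisfy
$$z_\pm:=\mathrm{Tr}(\rho_\pm Z)=\eta|y_\pm|\big(1+O(e^{-c'\ell})\big). \tag{15}$$
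In particular, $z_\pm>0$ for large $\ell$.

Add a qubit to the controller and put $u:=|+\rangle\langle+|-|-\rangle\langle-|$. Introduce the further jump operators $u$ and $\sqrt\chi\,|\mp\rangle\langle\pm|\otimes\sqrt Z$. At $\chi=0$, the kernel of the closed-loop generator consists of the matrices $\pi_+\rho_+\oplus\pi_-\rho_-$, because the dephasing by $u$ removes the off-diagonal blocks.

For $\chi>0$, the drift of $u$ is $-2\chi\,u\otimes Z$, so every element of the kernel is orthogonal to $u\otimes Z$. Hence every limit of unit-norm kernel elements, as $\chi\to0$, satisfies $\pi_+z_+=\pi_-z_-$. Such a limit is not traceless. As in Lemma 3, the closed loop is therefore ergodic on $I_0$ for small $\chi$, and its mean of $Y$ converges uniformly to
$$\frac{z_-y_++z_+y_-}{z_++z_-}.$$
By (15) and $y_-<0<y_+$, this quantity is $O(e^{-c'\ell})$. The controller has at most $2(12\sqrt\ell+17)$ levels, so $\ell$ can be taken of order $n^2$. ∎

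**Example 2.** Let the plant be a qubit with $H=0$, $H_a=\sigma_x/2$, and the jump operators $L_1=\sigma_y$ and $\theta\sigma_-$, where $\sigma_-$ lowers $\sigma_z$. Thus the decay rate $\theta^2$ is unknown. For $u=\pm1$, the Bloch equations give
$$\mathbf E\sigma_y=\pm\frac{2\theta^2}{2+2\theta^2+\theta^4},$$
so (A) holds with $y_*=\frac14$ and $I_0=[1,2]$. For any controller, the drift of $\sigma_y$ is $-\sigma_z\otimes u-\theta^2\sigma_y/2$. Hence $|\mathbf E\sigma_y|\leqslant2/\theta^2$ in any invariant state, and (S) holds with $I_1=[4,5]$ and $c_1=\frac18$. ▲

## IX. COIN-FLIPPING QUANTUM AUTOMATA

An automaton in the sense of [7] repeatedly tosses a coin which shows 1 with probability $\epsilon$ and 0 otherwise. According to the outcome, it applies one of two fixed channels, and then checks whether it has halted. Its number of states is the dimension of its Hilbert space. Problem 3 of [7] asks whether every rational function of degree $k$, with values in $[0,1]$ on $[0,1]$, is the acceptance probability of such an automaton with $k$ or $\mathrm{poly}(k)$ states.

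Some restriction is necessary. If the acceptance probability vanishes at a point of $(0,1)$, then no finite sequence of tosses leads to acceptance, and the probability vanishes identically. This excludes, for instance, $(2\epsilon-1)^2$. The same restriction appears in the theorem of Mossel and Peres [18] on classical automata, whose size cannot be bounded in terms of the degree alone [6].

**Theorem 5.** *Let $f$ be a rational function of degree $k\geqslant1$ with $0<f<1$ on $(0,1)$. Let $k_0\leqslant2k$ be the total multiplicity of the zeros of $f(1-f)$ at $0$ and $1$. Then there is an automaton with $O(\sqrt k+k_0)$ states which halts almost surely and accepts with probability exactly $f(\epsilon)$ for every $\epsilon\in[0,1]$. The implied constant is absolute.*

Thus $O(k)$ states always suffice for such functions. If $0<f<1$ on the closed interval, then $O(\sqrt k)$ states suffice, and this order is optimal by [7, Lemma 12].

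*Proof.* First let $f$ be interior, and take $\mathcal L_\epsilon,\nu,\sigma,Z$ from Theorem 2. Put $\mathcal L'_\epsilon:=\mathcal L_\epsilon-\frac\nu2\mathcal T_\sigma$. This generator still contains a reset to $\sigma\succ0$. Hence its Choi matrix is positive definite on the orthogonal complement of the maximally entangled vector, which spans the range of the Choi matrix of the identity map. By the Schur complement criterion,
$$\mathcal C_\epsilon:=\mathrm{id}+\frac\tau{1-\beta}\mathcal L'_\epsilon,\qquad\beta:=\frac{\tau\nu}2,$$
is a channel for $\epsilon=0,1$ if $\tau>0$ is small. Since $M=0$, we have $\mathcal C_\epsilon=(1-\epsilon)\mathcal C_0+\epsilon\mathcal C_1$.

The automaton starts from $\sigma$. At each step, with probability $\beta$ it performs the measurement $\{Z,I-Z\}$ and halts. Otherwise it applies $\mathcal C_0$ or $\mathcal C_1$ according to the coin. The averaged state at the moment of measurement is $\beta\sum_{j\geqslant0}(1-\beta)^j\mathcal C_\epsilon^j(\sigma)$. It is fixed by
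$$(1-\beta)\mathcal C_\epsilon+\beta\sigma\,\mathrm{Tr}=\mathrm{id}+\tau\mathcal L_\epsilon,$$
and so equals $\rho_\epsilon$. The acceptance probability is therefore $f(\epsilon)$.

In general, write $f=P_+/(P_++P_-)$ in lowest terms, with $P_++P_->0$ on $[0,1]$ and
$$P_\pm=\epsilon^{a_\pm}(1-\epsilon)^{b_\pm}F_\pm,\qquad F_\pm>0\ \text{on }[0,1].$$
Let $\ell:=\lfloor k/2\rfloor$. By the Markov-Lukács theorem [19, Theorem 1.21.1], a polynomial of degree at most $2\ell+1$ which is nonnegative on $[0,1]$ has the form $\epsilon p_1^2+(1-\epsilon)p_0^2$, with real $p_0,p_1$ of degree at most $\ell$. Applying this to $F_\pm-\eta(1+\epsilon^2)^\ell$ for small $\eta>0$, we obtain
$$F_\pm=\epsilon F_{\pm,1}+(1-\epsilon)F_{\pm,0},$$
where the four polynomials $F_{\pm,j}$ are positive on $\mathbb R$ and have degree exactly $2\ell$.

Let $\Sigma$ be their sum. The three functions
$$\frac{F_{+,0}+F_{+,1}}\Sigma,\qquad\frac{F_{+,1}}{F_{+,0}+F_{+,1}},\qquad\frac{F_{-,1}}{F_{-,0}+F_{-,1}}$$
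are interior and have degree at most $k$. Place their automata in orthogonal subspaces. Run the first, followed by the second or third according to its outcome. This draws a label $(\pm,j)$ with probability $F_{\pm,j}/\Sigma$.

Next, test whether the following tosses give $j$, then $a_\pm$ ones, then $b_\pm$ zeros. This takes $O(1+k_0)$ further states. If the test succeeds, accept for the sign $+$ and reject for the sign $-$. Otherwise start again. Each round accepts with probability $P_+/\Sigma$ and rejects with probability $P_-/\Sigma$. The automaton therefore halts almost surely and accepts with probability $f$. ∎

## X. CONCLUSION

For rational functions with values in a compact subset of $(0,1)$ on the real line, we have shown that the degree alone determines, up to a constant factor, the least dimension of an open quantum system with that steady-state response. The dimension is of the order of the square root of the degree, and a Hamiltonian perturbation suffices. Under the assumptions of Theorems 3 and 4, this yields the optimal order of the error exponent for finite-level coherent filters and regulators. That exponent is quadratic in the number of levels, whereas it is at most linear for classical memory.

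The construction uses widely separated time scales and accurately tuned operators. The best constant in Theorem 2, and the accuracy attainable under a bound on the relaxation time, remain open.
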